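# Unequal Capacities and the Cost of Demand Uncertainty in a Supplier–Cournot Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a supplier who posts a wholesale price to $n$ Cournot retailers with limited in-house capacities. Inverse demand is affine, and the supplier's belief about its intercept has decreasing mean residual life. For identical retailers, Leonardos and Melolidakis showed that the supplier trades with probability at least $1/e$, given that he would have traded had he known the demand. We ask how much the lack of information can cost when capacities differ. The conditional probability of trade is always at least $1/(en^2)$. Expected sales are at least a fraction $2/(e(n+2))$ of their complete information level. Both bounds are asymptotically tight, constants included. The largest factor by which information can raise the supplier's expected profit lies within $2$ of $\frac12\ln n$. Finally, we consider markets in which one retailer has no capacity and the excess capacity of the $k$-th largest is proportional to $k^{-s}$. In this family there is a threshold at Zipf's exponent $s=1$. The worst-case profit factor is $\frac s2\ln n+O(1)$ for $0<s\le1$, while for each $s>1$ all three losses are bounded uniformly in $n$.

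## 1. Introduction

Many firms serve ordinary demand from their own plants and turn to an outside supplier only when demand is high. The supplier, who is further from the market, often has to quote a price before he learns whether that will happen. If he quotes too much, he receives no order, although a lower price would have brought him a profitable sale.

Leonardos and Melolidakis [9] model this situation as a two-stage game and call such an event an *incoordination stockout*. They prove that its conditional probability is at most $1-1/e$ whenever the supplier's belief has decreasing mean residual life (DMRL). Their complete information analysis covers two retailers with different capacities. Under incomplete information, they restrict attention to identical retailers.

The objective of this paper is to find out how the size distribution of the retailers affects the cost of the supplier's ignorance. One might expect a small effect, since all retailers have the same unit costs and face the same light-tailed demand. In fact, the effect is unbounded as the number of retailers grows.

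The reason is idle capacity. Identical retailers run out of capacity together. Unequal retailers do not, and the smallest one starts to order while its rivals can still expand. Their expansion absorbs most of any increase in demand, so at first the retail price hardly moves. As the rivals reach their capacities one after another, the price becomes more and more sensitive to demand. The supplier therefore faces a much heavier tail than that of the demand itself, and he may prefer to serve only rare peaks.

### 1.1. Model summary

We use the game of [9] with any number of retailers and arbitrary capacities. The supplier sets a uniform wholesale price. The retailers then observe the demand intercept and compete in quantities, buying whatever they cannot produce. We compare the market in which the supplier knows only a DMRL distribution of the intercept with the market in which he knows its value.

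### 1.2. Overview of results

The comparison uses three ratios: the conditional probability of trade $\rho$, the ratio $\nu$ of uninformed to informed expected sales, and the ratio $I$ of informed to uninformed expected profit. Table 1 lists their worst cases over DMRL beliefs.

| | Identical capacities | Arbitrary capacities, $n\to\infty$ |
|---|---|---|
| Probability of trade $\rho$ | $1/e$, see [9] | $(1+o(1))/(en^2)$ |
| Relative sales $\nu$ | $2/e$ | $(2+o(1))/(en)$ |
| Value of information $I$ | $e/2$ | $\frac12\ln n+O(1)$ |

*Table 1. Worst cases over DMRL beliefs.*

The main contributions are the following.

- We bound $\rho$, $\nu$ and $I$ for every capacity profile, every DMRL belief and every equilibrium. The bounds are governed by the number of retailers with idle capacity, and their leading constants are optimal (Theorems 4.1, 4.4 and 5.1).
- We show that the stockout bound $1-1/e$ holds for all DMRL beliefs exactly when the capacities differ by at most the supplier's normalized cost (Proposition 4.2). Already with two retailers, the worst stockout probability lies between $0.850$ and $0.865$ (Proposition 4.3).
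- We analyze a family of power-law capacities. Its worst-case value of information has the largest possible growth rate at Zipf's exponent, and it is bounded for every larger exponent (Theorem 6.1).

### 1.3. Related Work

The closest results are the stockout bound of [9] and its counterpart for retailers without capacities, due to Leonardos, Melolidakis and Koki [10]. Melolidakis, Leonardos and Koki [12] compare the two information structures at each realized demand level, through a price of uncertainty. All these comparisons assume symmetric retailers, so that orders are proportional to the positive part of a single affine function. We know of no corresponding bounds for unequal capacities.

An informed supplier practices third-degree price discrimination across demand states. Malueg and Snyder [11] bound the gain from discrimination by the number of segments. Bergemann, Castro and Weintraub [2] bound it by $2$ for concave profit functions on a common support, and they show that it is unbounded if either condition is dropped. Gallego and Berbeglia [4] obtain the bound $1+\ln(p_{\max}/p_{\min})$, where $p_{\max}$ and $p_{\min}$ are the extreme optimal segment margins. None of these results gives a finite bound here. There is a continuum of states, the choke price varies with the state, and informed margins can be arbitrarily small. We do use the integration over prices that underlies [4]. The new step is to show that only a range of margins of ratio $O(n)$ matters.

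For buyers with monotone hazard rate valuations, the constant $1/e$ is familiar both as a probability of sale [5] and as a share of surplus [3]. Our benchmark for identical retailers uses the same type of argument. Equal-revenue distributions are the standard worst case for a posted price, and Kremer and Snyder [7] stress the role of Zipf-distributed consumer values in this respect. In Section 6, Zipf's law describes the firms' capacities instead, and the demand is a shifted exponential. For evidence of Zipf's law in firm sizes, see Axtell [1].

### 1.4. Outline

Section 2 presents the model, and Section 3 describes its equilibria. Section 4 treats the probability and the volume of trade, Section 5 the supplier's profit, and Section 6 power-law capacities. Sections 7 and 8 contain a discussion and the conclusions. All proofs are in Appendix A.

## 2. The Model

The market consists of a supplier and $n$ retailers of a homogeneous good. We keep the normalizations of [9].

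1. Retailer $i$ can produce up to $T_i$ units at zero cost, where $T_1\ge\dots\ge T_n\ge0$.
2. The supplier can produce any quantity at unit cost $c>0$. He chooses a margin $r\ge0$ and sells at the price $w=c+r$.
3. After observing $w$ and the demand parameter $\alpha$, the retailers simultaneously choose quantities $Q_i\ge0$. The retail price is $p=\alpha-\sum_iQ_i$. Each retailer uses its own capacity first, and so earns $pQ_i-w(Q_i-T_i)^+$. The supplier earns $r\sum_i(Q_i-T_i)^+$.
4. The parameter $\alpha\ge0$ has a continuous distribution $F$ with finite mean. Its mean residual life function is $\mathrm m(t)=\mathbb E(\alpha-t\mid\alpha>t)$ if $F(t)<1$, and $\mathrm m(t)=0$ otherwise. **Throughout the paper $F$ is DMRL**, that is, $\mathrm m$ is nonincreasing.

In the *complete information* market, the supplier observes $\alpha$ before choosing $r$. In the *incomplete information* market, he knows only $F$ and maximizes his expected profit. We consider subgame perfect equilibria in pure strategies.

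The following quantities summarize a capacity profile:
$$
d_i=(T_i-T_n-c)^+,\qquad L=1+\#\{i:d_i>0\},\qquad \theta=T_n+c+\sum_{i=1}^n\min\{T_i,T_n+c\}.
$$
We will see that an informed supplier trades exactly when $\alpha>\theta$. The *excess capacity* $d_i$ is the capacity that retailer $i$ leaves idle at $\alpha=\theta$. Thus $L-1$ retailers have idle capacity at that point, and $1\le L\le n$. To exclude the trivial case, we assume $F(\theta)<1$.

## 3. Equilibria with unequal capacities

### 3.1. The retailers' orders

For $u,x\ge0$, define
$$
g(u)=u+\sum_{i=1}^n\min\{u,d_i\},\qquad h(x)=\sum_{i=1}^n\bigl(x-(T_i-T_n)\bigr)^+ .
$$
Both functions are strictly increasing and vanish at zero. The function $g$ is concave, with $u\le g(u)\le Lu$. The function $h$ is convex, with $h(x)\ge x$.

**Proposition 3.1.** *The second stage has a unique equilibrium. Let $q(a,r)$ be the total order when $\alpha=\theta+a$ and the margin is $r$. If $a\le g(r)$, then $q(a,r)=0$. Otherwise*
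$$
q(a,r)=h(x),\quad\text{where } x>0 \text{ solves }\quad a=g(r+x)+h(x). \tag{1}
$$
*Moreover, there are constants $\beta_{jk}\ge0$ such that*
$$
q(a,r)=\max_{1\le j\le L,\ 1\le k\le n}\ \frac{k}{j+k}\,\bigl(a-jr-\beta_{jk}\bigr)^+ . \tag{2}
$$

In (2), $k$ counts the retailers who order, and $j-1$ counts those with idle capacity. In particular, $q$ is jointly convex. We use (2) to define $q(a,r)$ for all real $a$.

### 3.2. The supplier's price

An informed supplier cannot sell if $a\le0$. If $a>0$, he always sells.

**Lemma 3.2.** *For $a>0$, the function $r\mapsto rq(a,r)$ attains its maximum. If $\hat r(a)$ is any maximizer and $\hat q(a)=q(a,\hat r(a))$, then*
$$
0<\hat q(a)\le\tfrac12q(a,0),\qquad \hat r(a)\le2\hat q(a),\qquad \hat r(a)\hat q(a)\le\tfrac12\int_0^\infty q(a,r)\,dr .
$$

Since no orders are placed in either market when $\alpha\le\theta$, we condition on $\alpha>\theta$ from now on. This changes neither the optimal margins nor the ratios that we study. Let $X$ have the distribution of $\alpha-\theta$ given $\alpha>\theta$, and put
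$$
S(t)=P(X>t),\qquad \pi(t)=\mathbb E(X-t)^+,\qquad \mu(t)=\mathrm m(\theta+t).
$$
Then $\pi=\mu S$, and $\mu$ is continuous and nonincreasing. The uninformed supplier's expected sales and profit are
$$
D(r)=\mathbb E\,q(X,r),\qquad R(r)=rD(r).
$$

For identical retailers, [9] shows that the optimal margin solves $r^*=\mu(r^*)$. In general, two inequalities take the place of this equation.

**Lemma 3.3.** *The function $R$ attains a maximum $R^*>0$. Every maximizer $r^*$ satisfies*
$$
0<r^*\le\mu\bigl(g(r^*)\bigr),\qquad r^*S\bigl(g(r^*)\bigr)\le2D(r^*).
$$

### 3.3. Three measures of the cost of uncertainty

Let $\Pi=\mathbb E[\hat r(X)\hat q(X)]$ be the informed supplier's expected profit. We define
$$
\rho=S\bigl(g(r^*)\bigr),\qquad \nu=\frac{D(r^*)}{\mathbb E\,\hat q(X)},\qquad I=\frac{\Pi}{R^*}.
$$
The probability of an incoordination stockout, denoted $P(V\mid U)$ in [9], is $1-\rho$. If the supplier has several optimal margins, our bounds apply to each of them. Infima and suprema are also taken over equilibria.

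Identical retailers provide the benchmark. The first inequality below is that of [9].

**Proposition 3.4.** *If $T_1=\dots=T_n$, then $\rho\ge1/e$, $\nu\ge2/e$ and $I\le e/2$. The exponential distribution attains all three bounds.*

## 4. How much trade can be lost

### 4.1. The risk of a stockout

**Theorem 4.1.** *For every capacity profile and every DMRL belief,*
$$
\rho\ \ge\ \max\left\{e^{-L},\ \frac{n+1}{e\,n\,L(L+1)}\right\}\ \ge\ \frac1{en^2}.
$$
*If $\rho_n$ is the infimum of $\rho$ over all such markets with $n$ retailers, then $n^2\rho_n\to1/e$.*

The limit is approached with exponential demand, one small retailer and $n-1$ identical larger ones. Each of the two factors of $n$ has a simple source. Suppose that the supplier wants to sell while the large retailers are below capacity. Their output keeps his margin down to order $1/n$, and it also keeps his sales down to order $1/n$. Once they are at capacity, both his margin and his sales can be of order one. He therefore prefers to wait for a peak even if its probability is only of order $1/n^2$.

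### 4.2. When the bound for identical retailers fails

The failure of the bound $1-1/e$ does not require a special profile.

**Proposition 4.2.** *Suppose that $T_1-T_n>c$, and let $b=\sum_id_i$. Let $t>0$ satisfy $2te^{1+t}<b/d_1$. If $\alpha$ is exponential with mean $b/t$, then $\rho=e^{-1-t}$. Consequently, a capacity profile satisfies $\rho\ge1/e$ for all DMRL beliefs if and only if $T_1-T_n\le c$.*

The ratio $b/d_1$ measures how widely the excess capacity is spread. By Proposition 4.2, the worst stockout probability tends to one along every sequence of profiles with $b/d_1\to\infty$. The effect is substantial even in a duopoly.

**Proposition 4.3.** *For two retailers, $e^{-2}\le\rho_2\le e^{-1.9}$. Hence the worst stockout probability over capacities and DMRL beliefs lies between $0.850$ and $0.865$.*

### 4.3. The volume of trade

When the supplier serves only peaks, orders are rare but large. Expected sales can therefore fall by only one factor of $n$.

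**Theorem 4.4.** *For every capacity profile and every DMRL belief,*
$$
\nu\ \ge\ \frac{2}{e(L+2)}\ \ge\ \frac{2}{e(n+2)}.
$$
*If $\nu_n$ is the infimum of $\nu$ over all such markets with $n$ retailers, then $n\nu_n\to2/e$.*

## 5. What the supplier would gain from knowing the demand

The supplier accepts these losses of trade voluntarily, and his own relative loss is much smaller. It is nevertheless unbounded in $n$.

**Theorem 5.1.** *For every capacity profile and every DMRL belief,*
$$
I\le\tfrac12\ln L+2 .
$$
*If $I_n$ is the supremum of $I$ over all such markets with $n\ge2$ retailers, then*
$$
\bigl|I_n-\tfrac12\ln n\bigr|\le2 .
$$

The proof starts from Lemma 3.2, by which $\Pi$ is at most half the area under $D$. Let $v$ be the fixed point of $\mu\circ g$. Margins above $v$ contribute at most $R^*$ to this area, and so do margins below $v/(e^2L)$. Between these two points, the inequality $D(r)\le R^*/r$ produces the logarithm.

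## 6. Power-law capacities: a threshold at Zipf's law

For $s>0$ and $n\ge2$, consider the profile
$$
T_k=c\,(1+k^{-s})\quad(1\le k<n),\qquad T_n=0. \tag{3}
$$
The excess capacity of the $k$-th largest retailer is $d_k=ck^{-s}$. Zipf's law is the case $s=1$.

**Theorem 6.1.** *Let the capacities be given by (3), and take infima and suprema over DMRL beliefs.*

*(a) If $0<s\le1$, then*
$$
\tfrac s2\ln n-2\ \le\ \sup I\ \le\ \tfrac s2\ln n+9 .
$$
*Moreover, $\inf\rho=n^{-2+o(1)}$ and $\inf\nu=n^{-1+o(1)}$ as $n\to\infty$ with $s$ fixed.*

*(b) If $s>1$, there is a constant $C_s$, depending only on $s$, such that for every $n$ and every DMRL belief*
$$
I\le2C_s,\qquad \rho\ge\frac1{4C_s^2},\qquad \nu\ge\frac1{4C_s}.
$$

Thus the limit of $(\sup I)/\ln n$ increases linearly in $s$ up to $s=1$. There it equals $\frac12$, the largest value that Theorem 5.1 allows for any profile. For $s>1$ it is zero. In particular, making the excess capacities more unequal can remove the problem.

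The beliefs that give the lower bound on $I$ in part (a) are ordinary ones. The belief is a shifted exponential for $s=1$, and it is uniform for $s=1/3$.

The role of Zipf's law can be read from $g$. Without the supplier, the retail price would be $c+g^{-1}(X)$. Let $c=1$. Between the smallest and the largest positive excess capacity, $g'(u)$ is of order $u^{-1/s}$. For $s>1$, the map $g^{-1}$ therefore grows like a power, and the price inherits moment bounds from the demand. For $s=1$, it grows exponentially on this range, and it turns exponential demand into an approximately Pareto price.

## 7. Discussion & future work

**The DMRL assumption.** With identical retailers, the DMRL property bounds all three losses by constants. With unequal retailers, one also needs information about the industry. Our general bounds require only the number of retailers who have idle capacity when trade begins.

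**Welfare.** The three ratios describe the wholesale market. They are not measures of total surplus. When some retailers are below capacity, the supplier's units partly displace cheaper in-house units, so the welfare effect of a lost trade needs a separate analysis.

**Open questions.** The constants in Table 1 are optimal as $n\to\infty$, but we have not determined $\rho_n$, $\nu_n$ or $I_n$ exactly for any fixed $n\ge2$. We also do not know whether every sequence of profiles with $I=(\frac12-o(1))\ln n$ must be close to Zipf's law. Finally, the representation (2) relies on affine inverse demand.

## 8. Conclusions

We compared an informed and an uninformed supplier who sell to Cournot retailers with arbitrary capacities, under affine demand and DMRL beliefs. The constant guarantees that hold for identical retailers do not survive. In the worst case, the uninformed supplier retains asymptotically a fraction $1/(en^2)$ of the probability of trade, $2/(en)$ of expected sales and $2/\ln n$ of expected profit. The last rate is attained when excess capacities follow Zipf's law. Within the family (3), this exponent also separates unbounded from bounded losses.

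## Appendix A. Proofs

### A.1. Proofs of Section 3

**Proof of Proposition 3.1.** We use the standard reduction of a Cournot game to one equation in an aggregate variable [13].

In equilibrium $p\ge0$, since otherwise a retailer with positive output would make a loss. Each retailer's payoff is strictly concave in its own quantity. Its marginal revenue is $p-Q_i$, and its marginal cost is $0$ below $T_i$ and $w$ above $T_i$. Hence a profile with price $p\ge0$ is an equilibrium if and only if
$$
Q_i=\min\{T_i,p\}+(p-w-T_i)^+\quad\text{for all } i.
$$
Equilibria therefore correspond to the solutions $p\ge0$ of
$$
\alpha=p+\sum_i\min\{T_i,p\}+\sum_i(p-w-T_i)^+ .
$$
The right side increases continuously and strictly from $0$ to $\infty$, so there is exactly one solution. The last sum is the total order, and it is positive exactly when $p>T_n+w$. At $p=T_n+w+x$ with $x\ge0$, the right side equals $\theta+g(r+x)+h(x)$. This proves (1).

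For (2), put $b_j=\sum_{i\ge j}d_i$ and $e_k=\sum_{i>n-k}(T_i-T_n)$. On $[0,\infty)$,
$$
g(u)=\min_{1\le j\le L}(ju+b_j),\qquad h(x)=\max_{1\le k\le n}(kx-e_k).
$$
Let $\beta_{jk}=b_j+je_k/k$. If $a\le g(r)$, every term in (2) vanishes. If $a>g(r)$, then (1) gives
$$
a\le j(r+x)+b_j+q\qquad\text{and}\qquad x\le (q+e_k)/k
$$
for all $j$ and $k$. Equality holds for at least one $j$ and at least one $k$. Eliminating $x$ yields (2). ∎

We record four consequences of (2). For $y\ge0$,
$$
q(a-Ly,r)\le q(a,r+y)\le q(a-y,r). \tag{A.1}
$$
The slopes of $q(\cdot,r)$ on $(g(r),\infty)$ lie between $1/(L+1)$ and $n/(n+1)$, so
$$
\frac{\pi(g(r))}{L+1}\le D(r)\le\frac{n}{n+1}\,\pi(g(r)). \tag{A.2}
$$
The function $q(\cdot,r)$ is convex and piecewise linear. Hence there is a finitely supported measure $\omega_r$ on $[g(r),\infty)$, of mass at most one, such that
$$
q(a,r)=\int(a-t)^+\,\omega_r(dt)\quad\text{for all real } a. \tag{A.3}
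$$
Finally, $jk/(j+k)\ge\frac12$, so
$$
q(a,r-y)\ge q(a,r)+y/2\qquad\text{if } a>g(r)\text{ and }0\le y\le r. \tag{A.4}
$$

**Proof of Lemma 3.2.** The function $rq(a,r)$ is continuous, positive for small $r>0$, and zero for $r\ge a$. So it has a positive maximum.

Let $A-Br$ be an affine piece in (2) that is active at $\hat r$. Then $B\ge\frac12$, and for all $r\ge0$,
$$
r(A-Br)\le rq(a,r)\le\hat r(A-B\hat r).
$$
Hence $\hat r=A/(2B)$ and $\hat q=A/2$. The three claims follow from $A\le q(a,0)$, from $B\ge\frac12$, and from
$$
\hat r\hat q=\frac{A^2}{4B}=\frac12\int_0^\infty(A-Br)^+dr\le\frac12\int_0^\infty q(a,r)\,dr.\qquad∎
$$

Taking expectations in Lemma 3.2 gives
$$
\nu\ge\frac{2D(r^*)}{D(0)},\qquad \Pi\le\frac12\int_0^\infty D(r)\,dr. \tag{A.5}
$$

Where $S>0$, we have $(\ln\pi)'=-1/\mu$. Since $\mu$ is nonincreasing, for $t,y\ge0$,
$$
\pi(t+y)\le\pi(t)\,e^{-y/\mu(t)}\ \text{ if }S(t)>0,\qquad
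\pi(t+y)\ge\pi(t)\,e^{-y/\mu(t+y)}\ \text{ if }S(t+y)>0. \tag{A.6}
$$

The next lemma controls $D$ at large margins and at small margins.

**Lemma A.1.**

*(i) If $S(g(r))>0$, then $D(r+y)\le D(r)\,e^{-y/\mu(g(r))}$ for all $y\ge0$.*

*(ii) If $0<v\le\mu(g(v))$, then $D(0)\le e\,D(v/L)+(e-1)\,v\,S(g(v))$.*

**Proof.** (i) By (A.1) and (A.3),
$$
D(r+y)\le\mathbb E\,q(X-y,r)=\int\pi(t+y)\,\omega_r(dt).
$$
For $t\ge g(r)$, (A.6) and the monotonicity of $\mu$ give $\pi(t+y)\le\pi(t)e^{-y/\mu(g(r))}$. This inequality is trivial if $S(t)=0$. Since $\int\pi\,d\omega_r=D(r)$, the claim follows.

(ii) Let $\sigma=S(g(v))$. If $t\le g(v)$, then $\mu(t)\ge v$, and so $S(t)\le\pi(t)/v$. If $t\ge g(v)$, then $S(t)\le\sigma$. Hence the function $f=\pi+v\sigma$ satisfies $-f'=S\le f/v$ on all of $[0,\infty)$. It follows that $f(t)\le ef(t+v)$, that is,
$$
\pi(t)\le e\,\pi(t+v)+(e-1)v\sigma .
$$
Integrating against $\omega_0$ and using (A.1),
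$$
D(0)\le e\,\mathbb E\,q(X-v,0)+(e-1)v\sigma\le e\,D(v/L)+(e-1)v\sigma.\qquad∎
$$

**Proof of Lemma 3.3.** By (2), $D$ is convex and Lipschitz, and $D(0)>0$ by (A.2). Lemma A.1(i) shows that $R(r)\to0$ as $r\to\infty$. So $R$ attains a positive maximum. At any maximizer, $r^*>0$ and $S(g(r^*))>0$.

We have $D(r)\le R^*/r$, with equality at $r^*$. The left derivative therefore satisfies
$$
-D'_-(r^*)\le D(r^*)/r^*.
$$
Convexity and Lemma A.1(i) give $-D'_-(r^*)\ge-D'_+(r^*)\ge D(r^*)/\mu(g(r^*))$. Inequality (A.4) gives $-D'_-(r^*)\ge S(g(r^*))/2$. Combining each of these with the displayed bound proves the lemma. ∎

**Proof of Proposition 3.4.** Here $L=1$ and $D=\frac n{n+1}\pi$, and the first-order condition is $r^*=\mu(r^*)$. The bound on $\rho$ is that of [9], and it is also the case $L=1$ of Theorem 4.1. By (A.6), $\pi(t)\le\pi(r^*)e^{1-t/r^*}$ for all $t\ge0$. Hence $D(0)\le eD(r^*)$ and $\int_0^\infty D\le eR^*$, and (A.5) gives the other two bounds.

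If $X$ is exponential with mean one, then $r^*=1$ and $\hat r(a)=a/2$. Substituting these values gives equality in all three bounds. ∎

### A.2. Proofs of Section 4

We first note a formula for exponential demand with mean $\lambda$. In this case $X$ is also exponential with mean $\lambda$. Let $b=\sum_id_i$, and define $\phi$ on $[0,\infty)$ by $\phi(x+h(x))=h(x)$. Since $h(x)\ge x$, we have $y/2\le\phi(y)\le y$.

For $r\ge d_1$ we have $g(r+x)=r+x+b$. So (1) gives $q(a,r)=\phi((a-r-b)^+)$, and therefore
$$
D(r)=Ke^{-(r+b)/\lambda}\quad(r\ge d_1),\qquad\text{where } K=\mathbb E\,\phi(X)\in[\lambda/2,\lambda]. \tag{A.7}
$$
If $\lambda\ge d_1$, the unique maximizer of $R$ on $[d_1,\infty)$ is thus $r=\lambda$.

**Proof of Theorem 4.1.** *The bounds.* Put $t_*=g(r^*)$ and $\mu_*=\mu(t_*)$. By Lemma 3.3, $r^*\le\mu_*$, and hence $t_*\le L\mu_*$. Also $\pi(0)=\mu(0)\ge\mu_*$. By (A.6),
$$
\rho=\frac{\pi(t_*)}{\mu_*}\ge e^{-t_*/\mu_*}\ge e^{-L}.
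$$
If $t_*\le\mu_*$, the same display gives $\rho\ge1/e$. This implies the second bound, because $n+1\le nL(L+1)$.

Suppose now that $t_*>\mu_*$. Then $\mu(\mu_*)\ge\mu_*$, and (A.6) gives $\pi(\mu_*)\ge\pi(0)/e\ge\mu_*/e$. We compare the optimal margin with the margin $\mu_*/L$. Since $g(\mu_*/L)\le\mu_*$, (A.2) yields
$$
\frac{\mu_*^2}{eL(L+1)}\ \le\ R(\mu_*/L)\ \le\ R(r^*)\ \le\ \frac n{n+1}\,r^*\pi(t_*)\ \le\ \frac n{n+1}\,\mu_*^2\,\rho .
$$
This is the second bound. It is at least $1/(en^2)$ because $L\le n$.

*Tightness.* Fix $\varepsilon>0$. For large $n$, let $\alpha$ be exponential with mean one, and set
$$
b=\ln\frac{n^2}{1+\varepsilon},\qquad d=\frac b{n-1},\qquad c=\frac1n,\qquad T_1=\dots=T_{n-1}=c+d,\qquad T_n=0 .
$$
Then $g(u)=\min\{nu,u+b\}$ and $h(x)=x+(n-1)(x-c-d)^+$. Both $c$ and $d$ tend to zero.

Consider the solution $x$ of (1). If $r+x\le d$, then $q=(a-nr)/(n+1)$. If $r+x>d$, then $q=a-r-x-b$. In all cases,
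$$
q(a,r)\le\frac{(a-nr)^+}{n+1}+(a-b)^+ .
$$
For $r\le d$, it follows that
$$
n^2R(r)\le n^2\left(\frac{re^{-nr}}{n+1}+de^{-b}\right)\le\frac1e+(1+\varepsilon)d .
$$

On the other hand, $h(x)\ge n(x-c-d)$ implies $\phi(y)\ge\frac n{n+1}(y-c-d)^+$. So in (A.7) we have $\frac n{n+1}e^{-c-d}\le K\le1$, and
$$
n^2R(1)=K\,\frac{1+\varepsilon}{e}\ \longrightarrow\ \frac{1+\varepsilon}{e}.
$$
For large $n$, the unique optimal margin is therefore $r^*=1$, and $\rho=e^{-1-b}=(1+\varepsilon)/(en^2)$. Since $\varepsilon$ is arbitrary, $n^2\rho_n\to1/e$. ∎

**Proof of Proposition 4.2.** Let $\lambda=b/t$. The hypothesis says that $d_1<\frac12\lambda e^{-1-t}$. In particular, $d_1<\lambda$. By (A.7),
$$
R(\lambda)\ge\tfrac12\lambda^2e^{-1-t}>d_1\lambda .
$$
For $r\le d_1$, (A.2) gives $R(r)\le d_1\lambda$. Hence $r^*=\lambda$, and $\rho=e^{-(\lambda+b)/\lambda}=e^{-1-t}$.

Every sufficiently small $t>0$ satisfies the hypothesis, so the bound $\rho\ge1/e$ fails for some belief whenever $T_1-T_n>c$. If $T_1-T_n\le c$, then $L=1$, and Theorem 4.1 gives $\rho\ge1/e$. ∎

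**Proof of Proposition 4.3.** The lower bound is contained in Theorem 4.1. For the upper bound, let $\alpha$ be exponential with mean one, and let $T_2=0$ and $T_1=c+d$ with $d=0.9$. By (1),
$$
D(r)=\int_0^\infty e^{-g(r+x)-h(x)}h'(x)\,dx .
$$
Here $g(u)=\min\{2u,u+d\}$, and $h(x)=x$ on $[0,d]$. The constant in (A.7) is $K=\int_0^\infty e^{-x-h(x)}h'(x)\,dx\ge\frac12$. For $r\le d$, splitting the integral at $x=d-r$ gives
$$
D(r)=\tfrac13e^{-2r}+\tfrac16e^{r-3d}+\bigl(K-\tfrac12\bigr)e^{-r-d}.
$$
Since $re^{-r}$ increases on $[0,d]$, we obtain on this interval
$$
6e^{2r}R'(r)\ge(1+r)e^{3r-2.7}-(4r-2).
$$

The right side is clearly positive for $r\le\frac12$. For $r>\frac12$, the tangent to the exponential function at $-0.3$ gives $e^{3r-2.7}\ge0.74\,(3r-1.4)$. The right side is then at least $2.22r^2-2.816r+0.964$. This quadratic has negative discriminant, so it is positive.

Thus $R$ increases on $[0,d]$. By (A.7), $r^*=1$, and $\rho=e^{-1.9}$. ∎

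**Proof of Theorem 4.4.** By Lemma 3.3, we may apply Lemma A.1(ii) with $v=r^*$. Optimality of $r^*$ gives $D(r^*/L)\le LD(r^*)$, and Lemma 3.3 gives $r^*\rho\le2D(r^*)$. Hence
$$
D(0)\le\bigl(eL+2(e-1)\bigr)D(r^*)\le e(L+2)D(r^*).
$$
The bound on $\nu$ now follows from (A.5).

For tightness, take the markets in the proof of Theorem 4.1. There $D(r^*)=K\rho\le(1+\varepsilon)/(en^2)$. If $0<a\le b$, the case $r+x>d$ cannot occur in (1). So $q(a,r)=(a-nr)^+/(n+1)$ for all $r$, and $\hat q(a)=a/(2(n+1))$. Since $b\to\infty$,
$$
\mathbb E\,\hat q(X)\ge\frac{\mathbb E[X\mathbf 1_{\{X\le b\}}]}{2(n+1)}=\frac{1-o(1)}{2n}.
$$
Thus $\limsup n\nu_n\le2(1+\varepsilon)/e$ for every $\varepsilon>0$. ∎

### A.3. Proofs of Section 5

**Proof of Theorem 5.1.** The function $\mu\circ g$ is continuous, nonincreasing and positive at zero. So there is $v>0$ with $v=\mu(g(v))$. By (A.2),
$$
vS(g(v))=\pi(g(v))\le(L+1)D(v)\le 2LR^*/v .
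$$
Also $D(v/L)\le LR^*/v$. Lemma A.1(ii) therefore gives
$$
D(0)\le(3e-2)\,LR^*/v\le e^2LR^*/v .
$$
Let $r_0=v/(e^2L)$. We bound $D(r)$ by $D(0)$ on $[0,r_0]$, by $R^*/r$ on $[r_0,v]$, and by Lemma A.1(i) on $[v,\infty)$. This gives
$$
\int_0^\infty D(r)\,dr\ \le\ r_0D(0)+R^*\ln\frac v{r_0}+vD(v)\ \le\ (4+\ln L)R^* .
$$
By (A.5), $I\le\frac12\ln L+2$. The lower bound on $I_n$ is the case $s=1$ of Step 1 below. ∎

### A.4. Proofs of Section 6

**Proof of Theorem 6.1.** Multiplying $\alpha$, $c$ and all capacities by a common factor leaves $\rho$, $\nu$ and $I$ unchanged. We may therefore take $c=1$. Then $h(x)=x$ on $[0,1]$, and away from its kinks
$$
g'(u)=\min\{n,\lceil u^{-1/s}\rceil\}.
$$
Put $\delta=n^{-s}$ and $\gamma(u)=\int_0^u\min\{n,t^{-1/s}\}\,dt$. Then $g(u)=nu$ on $[0,\delta]$, $g'=1$ on $(1,\infty)$, and
$$
\gamma(u)\le g(u)\le\gamma(u)+u. \tag{A.8}
$$

Let $Z=g^{-1}(X)$. Then $Z\ge X/n$ and $\rho=P(Z>r^*)$. We claim that
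$$
\tfrac12(Z-r)^+\le q(X,r)\le(Z-r)^+ . \tag{A.9}
$$
This is clear if $Z\le r$. Otherwise, (1) reads $q=h(x)=g(Z)-g(r+x)$, with $0<x<Z-r$. So $q\ge x$ and $q\ge Z-r-x$, which gives the lower bound. If $x\le1$, then $q=x$. If $x>1$, then $q=Z-r-x$. This gives the upper bound.

Write $J(r)=\mathbb E(Z-r)^+$. By (A.9), and by taking $r=\mathbb EZ/2$ for the last inequality,
$$
D\le J,\qquad rJ(r)\le2R^*,\qquad (\mathbb EZ)^2\le8R^*. \tag{A.10}
$$

*Step 1: the lower bound on $\sup I$ for $s\le1$.* Let $W\ge\delta$ have the Pareto tail $P(W>u)=(\delta/u)^2$, and let $\alpha=\theta+\gamma(W)$. Then $X=\gamma(W)$.

The failure rate of $X$ is zero below $\gamma(\delta)$. At the point $\gamma(u)$ with $u>\delta$, it equals $2u^{1/s-1}$. Since $s\le1$, the failure rate is nondecreasing, which implies the DMRL property [8]. For $s=1$, $X$ is a shifted exponential. For $s<1$, it is bounded, and for $s=1/3$ it is uniform.

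By (A.8), $Z\le W$. Hence (A.9) gives, for every $r>0$,
$$
R(r)\le r\,\mathbb E(W-r)^+\le r\int_r^\infty\frac{\delta^2}{u^2}\,du=\delta^2 .
$$

Next suppose that $W\le1$, and let the informed supplier charge $r=W/2$. We show that he sells at least $x_0=W/2-2W^2$. We may assume that $x_0>0$. By the concavity of $\gamma$,
$$
\gamma(W)-\gamma(W-2W^2)\ge2W^2\,W^{-1/s}\ge2W .
$$
Together with (A.8) and $h(x_0)=x_0$, this gives
$$
g(r+x_0)+h(x_0)\le\gamma(W-2W^2)+2W\le X .
$$
So the solution of (1) is at least $x_0$, and $q(X,r)\ge x_0$. The informed profit is therefore at least $W^2/4-W^3$. Consequently,
$$
\Pi\ge\int_\delta^1\Bigl(\frac{u^2}4-u^3\Bigr)\frac{2\delta^2}{u^3}\,du\ge\delta^2\Bigl(\frac s2\ln n-2\Bigr).
$$
Since $R^*\le\delta^2$, we get $I\ge\Pi/\delta^2\ge\frac s2\ln n-2$.

*Step 2: the upper bound on $I$.* Let the belief be any DMRL distribution. We split $\int_0^\infty D$ at $\delta$ and at $1$.

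For $r\le\delta$, we have $(Z-r)^+\le(Z-\delta)^++(X/n-r)^+$. Indeed, $Z=X/n$ when $Z\le\delta$, and $X/n>\delta$ otherwise. By (A.6), $\int_0^\infty\pi\le\mu(0)^2$. Also $\mu(0)/n\le\mathbb EZ$. Using (A.10),
$$
\int_0^\delta D\le\delta J(\delta)+\frac{\mu(0)^2}{n^2}\le10R^* .
$$

On the middle range, $D(r)\le R^*/r$ gives $\int_\delta^1D\le R^*s\ln n$.

For the last range, note that $J(1+y)=\pi(g(1)+y)$ for $y\ge0$. If $J(1)=0$, this range contributes nothing. Otherwise let $\mu_1=\mu(g(1))$. By (A.6), $\int_1^\infty J\le\mu_1J(1)$. Convexity of $\pi$ gives $J(1+\mu_1/2)\ge J(1)/2$. So (A.10), applied at $r=1+\mu_1/2$, yields $\mu_1J(1)\le8R^*$.

Altogether, $\int_0^\infty D\le(18+s\ln n)R^*$. By (A.5), $I\le\frac s2\ln n+9$.

*Step 3: $\rho$ and $\nu$ for $s\le1$.* Theorems 4.1 and 4.4 give the lower bounds. For the upper bounds, we use exponential beliefs, with mean $\lambda$.

By Lemma 3.2 and (A.9),
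$$
2\hat q(X)^2\ge\hat r(X)\hat q(X)\ge Z^2/8 .
$$
So $\mathbb E\,\hat q(X)\ge\mathbb EZ/4\ge\lambda/(4n)$. By (A.2), $D(r^*)\le\lambda\rho$. Hence $\nu\le4n\rho$. It therefore suffices to find, for each fixed $\beta\in(1,2)$, exponential beliefs with $\rho\le n^{-\beta+o(1)}$. We use the inequality
$$
R^*\ge R(u/2)\ge\tfrac18u^2\,P(Z>u)=\tfrac18u^2e^{-g(u)/\lambda}\qquad(u>0), \tag{A.11}
$$
which follows from (A.9).

If $s=1$, take $\lambda=1/\beta$. By (A.8), $g(u)\ge\ln(nu)$ for all $u>0$, and $g(1)\le2+\ln n$. The first inequality gives $P(Z>u)\le(nu)^{-\beta}$. Using (A.11) with $u=1$,
$$
\tfrac18e^{-4}n^{-\beta}\le R^*\le r^*J(r^*)\le\frac{n^{-\beta}(r^*)^{2-\beta}}{\beta-1}.
$$
So $r^*$ is bounded below by a positive constant that depends only on $\beta$. Hence $\rho\le(nr^*)^{-\beta}=O(n^{-\beta})$.

If $s<1$, put $\gamma_\infty=n\delta/(1-s)$. For $u\ge\delta$,
$$
\gamma(u)=\gamma_\infty\bigl(1-s(\delta/u)^{1/s-1}\bigr).
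$$
Take $\lambda=\gamma_\infty/(\beta\ln n)$. Since $g(\lambda)\le\gamma_\infty+\lambda$, (A.11) with $u=\lambda$ gives $R^*\ge\lambda^2n^{-\beta}/(8e)$. By (A.10), $R^*\le r^*\mathbb EZ\le r^*\sqrt{8R^*}$. Therefore
$$
\frac{r^*}\delta\ \ge\ \frac{\sqrt{R^*/8}}{\delta}\ \ge\ \frac{n^{1-\beta/2}}{8\sqrt e\,(1-s)\beta\ln n}\ \longrightarrow\ \infty .
$$
It follows that $g(r^*)\ge\gamma(r^*)=(1-o(1))\gamma_\infty$, and $\rho=e^{-g(r^*)/\lambda}\le n^{-\beta+o(1)}$. This completes part (a).

*Step 4: the case $s>1$.* Let $\kappa=(2s-1)/(s-1)$. Take $u>0$ that is not a kink of $g$, and let $j=g'(u)$. Then
$$
g(u)=ju+\sum_{k=j}^{n-1}k^{-s}.
$$
If the sum is nonempty, then $j^{-s}\le u$, and the sum is at most
$$
j^{-s}+\frac{j^{1-s}}{s-1}\le\frac s{s-1}\,ju .
$$
Hence $g(u)\le\kappa ug'(u)$. Integrating $g'/g$ gives $g(tu)\ge t^{1/\kappa}g(u)$ for all $t\ge1$. With $z=g^{-1}(\mu(0))$, it follows that
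$$
Z\le z\,\max\{1,X/\mu(0)\}^\kappa .
$$

For $\ell\ge2$, (A.6) gives
$$
\mathbb EX^\ell=\ell(\ell-1)\int_0^\infty t^{\ell-2}\pi(t)\,dt\le\Gamma(\ell+1)\,\mu(0)^\ell .
$$
Therefore $\mathbb EZ^4\le C_s^2z^4$, where $C_s^2=1+\Gamma(4\kappa+1)$. The function $g^{-1}$ is convex, so $\mathbb EZ\ge z$ by Jensen's inequality. Then (A.10) gives $R^*\ge z^2/8$.

The three bounds now follow. First, (A.9) gives $\Pi\le\frac14\mathbb EZ^2\le\frac14C_sz^2$, and so $I\le2C_s$. Second, by (A.9) and the Cauchy–Schwarz inequality,
$$
\frac{z^2}8\le R^*\le\frac14\,\mathbb E\bigl[Z^2\mathbf 1_{\{Z>r^*\}}\bigr]\le\frac14C_sz^2\sqrt\rho ,
$$
and so $\rho\ge1/(4C_s^2)$. Third, by Lemma 3.3 and (A.10),
$$
D(r^*)^2=\frac{R^*D(r^*)}{r^*}\ge\frac{R^*\rho}2\ge\frac{(\mathbb EZ)^2\rho}{16}.
$$
Since $D(0)\le\mathbb EZ$, (A.5) gives $\nu\ge\sqrt\rho/2\ge1/(4C_s)$. ∎
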